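# Testing for LLM response differences: a short proof by reduction to a single comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharyya, Priebe and Helm (2025) test whether a query elicits different binary responses from those elicited by a family of semantically equivalent queries. Their test samples $m$ queries from the family and $r$ responses per query. They bound its size and power by approximating its statistic with a noiseless one, whose distribution they compute case by case. We give a direct proof that needs neither step: each bound reduces to a comparison with one sampled query and takes a few lines. The resulting bounds are stronger than the original ones. They also show that the published condition for asymptotic validity is insufficient as stated, and they identify exactly what must be added.

## 1 Introduction

A language model can answer two versions of one question with different frequencies, even when the versions differ only as "RA Fisher" differs from "R.A. Fisher". Given enough responses, a classical two-sample test detects such differences, although they are of no interest to the user. Acharyya, Priebe and Helm (2025), henceforth APH, therefore declare a new query different only when its response frequency is far from that of every sampled paraphrase.

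The analysis below starts from the word "every". To fail to reject, the test needs just one close paraphrase, so the estimation errors of the others are irrelevant to an upper bound on size. To reject, it needs all $m$ comparisons to show a difference. These comparisons share the sample for the new query, which makes this event at least as likely as it would be for independent comparisons. Both size and power are thus controlled by a single comparison.

### 1.1 Problem Statement

The null region is an unknown interval $\mathcal P_0=[a,b]$ with $0<a<b<1$, and $\mathcal P_1=(0,1)\setminus\mathcal P_0$. The sampled null queries have Bernoulli parameters $p_1,\dots,p_m$, and the test query has parameter $p'$. We work in the model of APH.

**Assumption 1.** The parameters $p_1,\dots,p_m$ are i.i.d. $\mathrm{Unif}[a,b]$ and independent of $p'$. Given the parameters, each query receives $r$ Bernoulli responses, and all responses are independent.

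Let $\hat p_j$ and $\hat p'$ be the response means. For a threshold $\epsilon>0$, the test rejects $H_0:p'\in\mathcal P_0$ when
$$T_{m,r}=\min_{j\in[m]}|\hat p_j-\hat p'|>\epsilon .$$

**Notation.** All probabilities are conditional on $p'$. We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and
$$\beta(p')=\mathbb P[T_{m,r}>\epsilon],\qquad L=b-a,\qquad d=\operatorname{dist}(p',[a,b]),\qquad \delta=\sqrt{\frac{\log r}{r}}.$$

The main result of APH consists of their Theorems 2 and 3. For $\epsilon<\min\{a,L,1-b\}$ and sufficiently large $r$, these give
$$\beta(p')\le\Big(1-\frac{\epsilon-\delta}{L}\Big)^m+\frac{2m}{\sqrt r}\qquad\text{for }p'\in\mathcal P_0, \tag{1}$$
and, for $p'\in\mathcal P_1$,
$$\beta(p')\ge\phi(p'):=\begin{cases}1-\dfrac{2m}{\sqrt r}, & d\ge\epsilon+\delta,\\[2mm] \Big(1-\dfrac{\epsilon+\delta}{L}\Big)^m-\dfrac{2m}{\sqrt r}, & 0<d<\epsilon+\delta.\end{cases} \tag{2}$$
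Their Theorem 4 evaluates the mean of $\phi$ under the uniform distribution on $\mathcal P_1$ as
$$\frac{2(\epsilon+\delta)}{1-L}\Big\{\Big(1-\frac{\epsilon+\delta}{L}\Big)^m-1\Big\}+1-\frac{2m}{\sqrt r}. \tag{3}$$
Our goal is a short proof of (1)–(3) and of their asymptotic consequences.

## 2 Preliminaries

### 2.1 Basic definitions and one inequality

The *size* of the test is $\sup_{p'\in\mathcal P_0}\beta(p')$. A sequence of tests is *asymptotically valid* at level $\alpha\in(0,1)$ if the limit superior of its sizes is at most $\alpha$. It is *consistent* if $\beta(p')\to1$ for every $p'\in\mathcal P_1$.

Like APH, we use Hoeffding's inequality (Hoeffding, 1963, Theorem 2). If $S$ is a sum of independent variables with values in intervals of lengths $\ell_1,\dots,\ell_n$, then
$$\mathbb P[S-\mathbb ES\ge t]\le\exp\Big(-2t^2\Big/\sum_i\ell_i^2\Big)\qquad\text{for all }t\ge0.$$

### 2.2 Testing under query perturbations

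Rauba, Wei and van der Schaar (2025) treat the effect of perturbing a language model's input as a testing problem. Helm and Priebe (2026) account for paraphrases in generative surveys by means of a permutation test. These works study other tests, and the only earlier proof of (1)–(3) that we know is that of APH. If the parameters were observed exactly, the APH rule would be the union-of-balls detector of Devroye and Wise (1980).

### 2.3 Tests built from several comparisons

The two ideas we apply are classical. A test that rejects only when all of its component tests reject needs no correction for multiplicity. This is the intersection–union principle (Lehmann, 1952; Berger, 1982). Also, identically distributed comparisons with a common control succeed together with at least the product of their marginal probabilities; see Šidák (1973), who generalizes an argument of Tong (1970). We prove the instances we need.

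## 3 Methodology

The rejection event is $A_1\cap\dots\cap A_m$, where $A_j=\{|\hat p_j-\hat p'|>\epsilon\}$. The error in the $j$-th comparison is
$$Z_j=(\hat p_j-\hat p')-(p_j-p').$$
Given the parameters, $Z_j$ is a centered sum of $2r$ independent terms, each confined to an interval of length $1/r$. Hoeffding's inequality therefore gives, for either sign and all $t\ge0$,
$$\mathbb P[\pm Z_j\ge t\mid p_1,\dots,p_m]\le e^{-rt^2}. \tag{4}$$
For size, we apply (4) to one index chosen by looking at the parameters. For power, we apply it to $j=1$.

## 4 Theoretical Results

Assumption 1 is in force throughout. Theorems 1 and 2 hold for all $m,r\ge1$ and all $\epsilon>0$. Proofs are in the Appendix.

### 4.1 Control over size

**Theorem 1.** *For every $p'\in[a,b]$ and $t\ge0$,*
$$\beta(p')\le\Big(1-\frac{\epsilon-t}{L}\Big)_+^m+2e^{-rt^2}.$$

### 4.2 Control over power

**Theorem 2.** *For every $p'\in[0,1]\setminus(a,b)$,*
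$$\beta(p')\ge(1-\theta)^m,\qquad\text{where}\quad\theta=\min\Big\{\frac{\epsilon+r^{-1/2}}{L},\ e^{-r(d-\epsilon)_+^2}\Big\}.$$

The results of APH follow by substitution. The hypotheses below make their "sufficiently large $r$" explicit.

**Corollary 1** (Theorems 2–4 of APH). *Inequality (1) holds whenever $\epsilon\le L$. Inequality (2) holds whenever $r\ge3$ and $\epsilon+\delta\le L$. Formula (3) holds whenever $\epsilon+\delta\le\min\{a,1-b\}$. Moreover, the term $2m/\sqrt r$ can be replaced by $2/r$ in (1), by $m/r$ in the first line of (2), and by $0$ in the second.*

Theorem 2 also applies at the null point $p'=a$, so the two theorems bound the size from both sides.

**Corollary 2.** *Fix $a$ and $b$, and let $\epsilon\to0$ and $m,r\to\infty$.*

1. *If $\log m=o(r)$, the tests are consistent.*
2. *If $m(\epsilon-\delta)\to\infty$, their size tends to $0$.*
3. *If $r/m^2\to\infty$, the tests are consistent and their size is $(1-\epsilon/L)^m+o(1)$. They are then asymptotically valid at level $\alpha$ if and only if*
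$$\liminf m\epsilon\ \ge\ L\log(1/\alpha). \tag{5}$$

**Remark 1.** Corollary 1 of APH asserts consistency and asymptotic validity when $\epsilon\to0$, $m\to\infty$, $r/m^2\to\infty$ and $0\le\epsilon-\delta\le L$, without (5). The validity assertion is false in that generality. The choice $\epsilon=m^{-2}$, $r=m^6$ meets those hypotheses for large $m$, yet Theorem 2 gives
$$\beta(a)\ge1-\frac{m^{-1}+m^{-2}}{L}\longrightarrow1 .$$
Their proof uses $(1-(\epsilon-\delta)/L)^m\to0$, which amounts to the hypothesis of part 2. Part 3 proves their assertion in every case in which it is true.

### 4.3 Choosing $\epsilon$, $m$ and $r$

Since $L$ is unknown, the procedure OptimalTest of APH first draws a pilot sample of $\tilde m\ge2$ null queries with $\tilde r$ responses each. Let $\hat L$ be the range of the pilot means. The procedure searches for a triple $(\epsilon,m,r)$ that passes a validity check, and then runs the test on fresh data. Every triple that passes satisfies
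$$0<\epsilon\le\hat L,\qquad\Big(1-\frac{\epsilon-\delta}{\hat L}\Big)^m+\frac2r\le\alpha, \tag{6}$$
because their check has a last term at least as large: $2m/r$ in the pseudocode and $2m/\sqrt r$ in the text.

**Corollary 3.** *Suppose a rule uses the pilot sample to select a triple satisfying (6), runs the test on fresh data, and does not reject if it selects no triple. Then its size is at most*
$$\alpha+\frac{2}{\tilde m+1}+\frac{1}{L\sqrt{2\tilde r}} .$$
*In particular, it is asymptotically valid as $\tilde m,\tilde r\to\infty$.*

**Remark 2.** This is a finite-sample form of Corollary 2 of APH. Some provision for an unsuccessful search is needed. Their pseudocode defaults to $(\epsilon,m,r)=(0,1,1)$, which rejects with probability $1/2$ when $a+b=1$. If that default is kept, our bound holds after adding the probability that the search fails.

## 5 Evaluating the Bounds

Take $(a,b)=(0.4,0.6)$, as in APH, with $\epsilon=0.05$, $m=25$ and $r=10^4$, so that $\delta\approx0.0303$. Direct evaluation of the formulas gives the following guarantees.

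| | Bounds (1) and (2) | Improved bounds of Corollary 1 |
|---|---|---|
| Size | $\le0.576$ | $\le0.076$ |
| Power when $d\ge\epsilon+\delta$ | $\ge0.5$ | $\ge0.9975$ |

## 6 Discussion

The original proof introduces the ideal statistic $\tilde T_m=\min_j|p_j-p'|$. It shows that $T_{m,r}$ is close to $\tilde T_m$ by controlling all $m$ errors at once (APH, Lemma 1 and Theorem 1). It then computes the distribution of $\tilde T_m$ by cases under the null and under the alternative (their Lemmas 2 and 3), and transfers each computation back to $T_{m,r}$.

The present proof has no ideal statistic, no union bound over queries, and no cases on the relative sizes of $a$, $L$ and $1-b$. It shares with APH the use of Hoeffding's inequality and of the probability that uniform points all miss an interval. Its only other ingredients are Jensen's inequality and the Gaussian integral.

The condition $r/m^2\to\infty$ in APH comes from their approximation step and is not necessary for validity and consistency. For example, $m=r$ and $\epsilon=2\delta$ satisfy parts 1 and 2 of Corollary 2. Although we never use that approximation, it too follows from (4): since $|T_{m,r}-\tilde T_m|\le\max_j|Z_j|$, the two statistics differ by less than $\delta$ with probability at least $1-2m/r$.

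## References

- A. Acharyya, C. E. Priebe and H. S. Helm (2025). Testing for LLM response differences: the case of a composite null consisting of semantically irrelevant query perturbations. arXiv:2509.10963.
- R. L. Berger (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24, 295–300.
- L. Devroye and G. L. Wise (1980). Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.* 38, 480–488.
- H. Helm and C. E. Priebe (2026). When prompt perturbations break your A/B test: a valid statistical test for generative surveying. arXiv:2605.27463.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- E. L. Lehmann (1952). Testing multiparameter hypotheses. *Ann. Math. Statist.* 23, 541–552.
- P. Rauba, Q. Wei and M. van der Schaar (2025). Statistical hypothesis testing for auditing robustness in language models. *Proceedings of ICML*, PMLR 267, 51297–51313.
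- Z. Šidák (1973). A chain of inequalities for some types of multivariate distributions, with nine special cases. *Aplikace matematiky* 18, 110–118.
- Y. L. Tong (1970). Some probability inequalities of multivariate normal and multivariate $t$. *J. Amer. Statist. Assoc.* 65, 1243–1247.

## 7 Appendix: Proofs of results

The first three proofs, together with (4), are the complete proof of (1)–(3).

**Proof of Theorem 1.** We may assume $t<\epsilon$, since otherwise the bound is at least $1$. Fix an interval $I\subseteq[a,b]$ of length $\min\{\epsilon-t,L\}$ that contains $p'$. The probability that no $p_j$ lies in $I$ is $(1-(\epsilon-t)/L)_+^m$.

Now condition on any $p_1,\dots,p_m$ of which at least one lies in $I$, and let $j$ be the first such index. Rejection requires $A_j$. Since $|p_j-p'|\le\epsilon-t$, this forces $|Z_j|>t$, which has conditional probability at most $2e^{-rt^2}$ by (4). $\square$

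**Proof of Theorem 2.** Given $\hat p'$, the events $A_1,\dots,A_m$ are independent and equally likely. By Jensen's inequality,
$$\beta(p')=\mathbb E\big[\mathbb P[A_1\mid\hat p']^m\big]\ge\mathbb P[A_1]^m .$$
The distance $u=|p_1-p'|$ is uniform on $[d,d+L]$. When $u>\epsilon$, the event $A_1$ can fail only if $Z_1$ has magnitude at least $u-\epsilon$ and sign opposite to that of $p_1-p'$. Hence, by (4),
$$1-\mathbb P[A_1]\le\frac1L\int_d^{d+L}e^{-r(u-\epsilon)_+^2}\,du\le\theta .$$
The last step holds because the integrand is largest at $u=d$, and its integral over $[0,\infty)$ is $\epsilon+\sqrt{\pi/(4r)}\le\epsilon+r^{-1/2}$. $\square$

**Proof of Corollary 1.** Note that $e^{-r\delta^2}=1/r$. Theorem 1 with $t=\delta$ gives (1) with remainder $2/r$.

For $r\ge3$ we have $r^{-1/2}\le\delta$, so $\theta\le(\epsilon+\delta)/L\le1$. This gives the second line of (2) with no remainder. If $d\ge\epsilon+\delta$, then $\theta\le1/r$, so $\beta(p')\ge(1-1/r)^m\ge1-m/r$.

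Finally, $\phi$ takes its second value on a set of length $2(\epsilon+\delta)$, and its first value on the rest of $\mathcal P_1$. Since $\mathcal P_1$ has length $1-L$, the mean of $\phi$ is (3). $\square$

**Proof of Corollary 2.**

1. For fixed $p'\in\mathcal P_1$ we eventually have $\epsilon\le d/2$. Theorem 2 then gives $\beta(p')\ge1-me^{-rd^2/4}\to1$.

2. By Theorem 1 with $t=\delta$, the size is at most $e^{-m(\epsilon-\delta)/L}+2/r\to0$.

3. Consistency follows from part 1. The function $g(x)=\min\{1,(1-x/L)_+^m\}$ is $(m/L)$-Lipschitz on $\mathbb R$. Theorem 2 at $p'=a$ and Theorem 1 give
$$g(\epsilon+r^{-1/2})\le\text{size}\le g(\epsilon-t)+2e^{-rt^2}.$$
Take $t=(m\sqrt r)^{-1/2}$. Then $mr^{-1/2}\to0$, $mt\to0$ and $rt^2\to\infty$, so the size is $g(\epsilon)+o(1)$. Since $\epsilon\to0$, we have $-\log g(\epsilon)=(1+o(1))\,m\epsilon/L$. Thus $\limsup g(\epsilon)\le\alpha$ is equivalent to (5). $\square$

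**Proof of Corollary 3.** Let $\kappa=\min\{1,\hat L/L\}$ and condition on the pilot sample. If a triple is selected, then (6) and $\alpha<1$ force $v=(\epsilon-\delta)/\hat L\in(0,1]$. By Theorem 1 with $t=\delta$ and convexity, the conditional probability of rejection under $H_0$ is at most
$$(1-\kappa v)^m+\frac2r\ \le\ (1-\kappa)+\kappa(1-v)^m+\frac2r\ \le\ \alpha+\frac{(L-\hat L)_+}{L}.$$
The final bound also holds if no triple is selected.

Consider the two pilot queries with the largest and smallest true parameters. Let $R\le L$ be the difference of their parameters, and let $R+W$ be the difference of their response means. Then $\hat L\ge R+W$, so $(L-\hat L)_+\le L-R+|W|$. For uniform samples $\mathbb E[L-R]=2L/(\tilde m+1)$. Given the parameters, $W$ is centered with variance at most $1/(2\tilde r)$, so $\mathbb E|W|\le1/\sqrt{2\tilde r}$. Averaging over the pilot sample proves the claim. $\square$
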